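\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Exact controllability of the NLS via two modes]{Exact controllability of the cubic Schroedinger equation on the circle between analytic states via a two-mode source term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the cubic Schroedinger equation on the circle, defocusing or focusing, controlled via a source term which contains finitely many complex exponentials (modes). We prove that two adjacent modes suffice to steer any real-analytic state \emph{exactly} to any other real-analytic state, in any prescribed time and by smooth controls. A finite set of modes has this property if and only if the differences of its elements generate $\Z$. The class of states cannot be enlarged: for such a set of modes, the attainable set from an analytic state is precisely the space of real-analytic functions.
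\end{abstract}
\maketitle

\section{Introduction}

The geometric control method of Agrachev and Sarychev \cite{AS} shows that a force applied to a few Fourier modes of a nonlinear PDE can be passed on by the nonlinearity to all other modes. The method gives approximate controllability and controllability in finite-dimensional projections. It does not tell which states are actually attained.

Here we answer this question for the cubic Schroedinger equation (NLS) on the circle $\T=\mathbb{R}/2\pi\Z$,
\begin{equation}\label{nls}
-i\partial_t u+\partial_x^2u=\nu|u|^2u+V(t,x),\qquad u|_{t=0}=u^0,
\end{equation}
with analytic $u^0$. The sign is $\nu=1$ in the defocusing case and $\nu=-1$ in the focusing case. The source term is
\begin{equation}\label{source}
V(t,x)=\sum_{k\in\K}v_k(t)e^{ikx},
\end{equation}
where the finite set $\K\subset\Z$ is fixed and the complex-valued functions $v_k\in L^1[0,T]$ are the controls.

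For the defocusing equation on $\T^d$, Sarychev \cite{Sar} posed three problems in $H^s$, $s>d/2$:
\begin{enumerate}
\item controllability in finite-dimensional projections;
\item approximate controllability;
\item exact controllability.
\end{enumerate}
He answered the first two positively, with $2^d$ controlled modes. His answer to the third is negative: the attainable set lies in a countable union of compact subsets of $H^s$. The attainable set is thus dense and meager. This leaves undecided, for instance, whether the modes $1,e^{ix}$ can bring the state $\cos 2x$ to rest.

We show that on the circle the third problem has a positive answer in the space of real-analytic functions. The first main result says that any two analytic states can be joined exactly, in any time, if the differences of the elements of $\K$ generate $\Z$. An example is $\K=\{0,1\}$. There is no restriction on the size of the states or on their radii of analyticity. The second main result determines the attainable set from zero for every finite $\K$. It shows that neither the condition on $\K$ nor the class of states can be improved. Both results are stated in the next Section.

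\section{Cubic Schroedinger equation on $\T$; problem setting and main results}

\subsection{Controllability: definitions}

\subsubsection{Trajectories and attainable sets}
A \emph{trajectory} is a mild solution of \eqref{nls}--\eqref{source} which is continuous on $[0,T]$ with values in the algebra of absolutely convergent Fourier series. This covers all solutions in $C([0,T];H^s(\T))$, $s>1/2$. The controls \emph{steer} $u^0$ to $u^1$ in time $T$ if the trajectory exists and $u(T)=u^1$. The set of all such $u^1$ is the \emph{attainable set} $\mathcal{A}_{T,u^0}$.

Let $C^\omega(\T)$ be the space of complex-valued real-analytic functions on $\T$. The equation is \emph{time-$T$ exactly controllable in $C^\omega(\T)$} if $\mathcal{A}_{T,u^0}\supseteq C^\omega(\T)$ for each $u^0\in C^\omega(\T)$.

\subsubsection{Saturating sets}
Let $k_0\in\K$, and let $q\Z$, $q\ge0$, be the group generated by the differences of the elements of $\K$. Denote by $C^\omega_\K$ the space of those $u\in C^\omega(\T)$ whose Fourier coefficients vanish outside $k_0+q\Z$. We call $\K$ \emph{saturating} if $q=1$. On the circle this agrees with the notion used in \cite{Sar}; see Section~\ref{sat}. Each set $\{k,k+1\}$ is saturating.

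\subsection{Main results}

\begin{mthm}[exact controllability between analytic states]\label{m1}
Let $\nu=\pm1$ and let $\K$ be saturating. For each $T>0$ and all $u^0,u^1\in C^\omega(\T)$ there are controls $v_k\in C^\infty[0,T]$, $k\in\K$, which steer the equation \eqref{nls}--\eqref{source} from $u^0$ to $u^1$ in time $T$. The trajectory is smooth in $(t,x)$. $\Box$
\end{mthm}

\begin{mthm}[description of attainable sets]\label{m2}
Let $\nu=\pm1$, $T>0$, and let $\K\subset\Z$ be any nonempty finite set.
\begin{itemize}
\item[i)] A trajectory which belongs to $C^\omega(\T)$ at one instant does so at all instants.
\item[ii)] $\mathcal{A}_{T,u^0}=C^\omega_\K$ for each $u^0\in C^\omega_\K$.
\end{itemize}
Consequently the equation is time-$T$ exactly controllable in $C^\omega(\T)$ if and only if $\K$ is saturating. In that case a state can be steered to zero if and only if it is analytic. $\Box$
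\end{mthm}

\begin{remark}
The proofs use dimension one, through the growing gaps in the spectrum and through explicit eigenfunctions. We make no claim for $\T^d$, $d\ge2$. We also do not describe the attainable sets from non-analytic states. $\Box$
\end{remark}

\section{Outline of the approach: standing waves, regularity in time, iteration. Other approaches}

Linearization at zero, or at a plane wave, is of no help, since there the controls reach only finitely many modes. We linearize instead at an elliptic standing wave $\phi_y$, whose complex poles lie at a distance $y$ from the real axis. Each analytic state will be steered exactly to such a wave. Time reversal then finishes the proof.

The eigenfunctions of the linearization have explicit Fourier series. The $n$-th of them oscillates with frequency about $n^2$, and its components along the controlled modes are of the exact order $n^{-1}e^{-yn}$. So each eigenfunction can be controlled, at a cost of about $e^{yn}$.

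The difficulty is that this cost can be paid only for perturbations whose eigenfunction coefficients decay faster than $e^{-yn}$. The nonlinear terms involve multiplication by $\phi_y$, and no such decay can be expected of them. We therefore measure the extra regularity \emph{in time}, in a Gevrey class of order $2$. This regularity is propagated with a tame estimate, and it makes the high-frequency coefficients small up to a quadratic error. An iteration of Nash--Moser type, with successive corrections placed on successive time intervals, then ends exactly at $\phi_y$. Only the linearization at $\phi_y$ itself is ever inverted.

It remains to enter the region where the iteration converges. Approximate controllability does not achieve this directly, since $\phi_y$ can be approximated only in strips of half-width less than $y$. We use a second wave $\phi_{y_1}$, with $y_1$ slightly larger than $y$. The local result steers $\phi_{y_1}$ exactly to $\phi_y$. The wave $\phi_{y_1}$ can be approximated in a strip of half-width larger than $y$. The same control takes good approximations of it into the region of convergence. To see this we exchange regularity in space for regularity in time and back, with sharp constants.

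Several ingredients come from earlier work.
\begin{itemize}
\item The approximate controllability step is the extension argument of \cite{AS,Sar}, in the scaling form of \cite{GHM}.
\item Passing through a nontrivial trajectory with controllable linearization is the idea of Coron's return method \cite{Cor}. Nash--Moser iteration was applied to a Schroedinger control problem by Beauchard \cite{Bea}. Iterations on shrinking time intervals are standard for parabolic equations \cite{LeR,ACU}, where dissipation damps the high frequencies. The biorthogonal functions are built in the manner of \cite{FR}.
\item The correspondence between analytic jets in space and Gevrey jets in time was used for local exact boundary control by Laurent and Rosier \cite{LR} and by Laurent, Rivas and Rosier \cite{LRR}.
\item The spectra of elliptic standing waves are known through integrability \cite{BDN,DS}. We derive directly the form of the eigenfunctions which we need.
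\end{itemize}

We close with other approaches to the controllability of NLS. For finite-dimensional additive controls, approximate controllability has been extended to compact manifolds in \cite{BDP}, and the linearized problem with two modes is used in \cite{CXZ} to prove mixing. The negative result of \cite{Sar} follows the ideas of \cite{BMS}; see \cite{Shi} for the Euler equations. Exact controllability on the circle is known for controls which are arbitrary functions on a subdomain \cite{RZ,Lau}.

The closest results concern bilinear controls. Nersesyan \cite{Ner}, building on \cite{BL}, proved small-time global exact controllability on the circle with five control potentials; see also \cite{BDR}. As we do, he combines approximate controllability, a local exact result and time reversal. Two of his potentials have finite regularity and act directly on all nonzero frequencies, which permits the use of the inverse mapping theorem. We know of no earlier exact controllability result for NLS with a source term confined to finitely many modes.

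\section{Preliminaries on existence, uniqueness and regularity of trajectories}\label{prel}

\subsection{Spaces and local solutions}
Put $e_j=e^{ijx}$. For $r\ge0$ let $A_r$ be the Banach algebra of series $g=\sum_{j\in\frac12\Z}g_je_j$ with
$$\|g\|_r=\sum_j|g_j|e^{r|j|}<\infty .$$
A $4\pi$-periodic function is analytic if and only if it lies in some $A_r$, $r>0$. For real $\mu$ consider the equation
\begin{equation}\label{U}
\partial_tU=i\left(-\partial_x^2U-\mu U+\nu|U|^2U\right)+f .
\end{equation}
For $\mu=0$ and $f=iV$ it is \eqref{nls}. Its linear part generates a group of isometries of each $A_r$. The contraction principle therefore gives the following.

\begin{proposition}[local existence and uniqueness]\label{loc}
Let $I$ be a compact interval, $t_0\in I$, $f\in L^1(I;A_r)$ and $U(t_0)\in A_r$. Then \eqref{U} has a unique mild solution, continuous in $A_r$, on $I\cap[t_0-\tau,t_0+\tau]$. Here $\tau>0$ depends only on an upper bound for $\|U(t_0)\|_r+\|f\|_{L^1(I;A_r)}$, and not on $r$. The data whose solutions exist on all of $I$ form an open set, on which the solution depends continuously on the data. $\Box$
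\end{proposition}

\subsection{The moving frame and the standing wave}
Let $\J=\Z+\frac12$ and $\mathcal{J}=\K-\frac12$. The substitution
\begin{equation}\label{frame}
u(t,x)=e^{i(x/2+(1/4+\mu)t)}U(t,x+t)
\end{equation}
turns \eqref{nls}--\eqref{source} into \eqref{U}, with
$$f=\sum_{j\in\mathcal{J}}f_j(t)e_j,\qquad f_j(t)=ie^{-i(1/4+\mu+j)t}v_{j+1/2}(t).$$
The function $U$ is antiperiodic: $U(x+2\pi)=-U(x)$. From now on, except in Section~\ref{attain}, all states are antiperiodic, and we write $\langle g,h\rangle=\sum_{j\in\J}g_j\bar h_j$.

We call a control $f$ of the above form \emph{admissible} on an interval if it is smooth and vanishes with all its derivatives at both endpoints. A concatenation of admissible controls is admissible.

For $y>0$ define the real function $\phi=\phi_y$ and the number $\mu=\mu(y)$ by
\begin{equation}\label{phi}
\phi=\sqrt2\sum_{j>0}\frac{\sin jx}{\sinh jy}\quad(\nu=1),\qquad
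\phi=\sqrt2\sum_{j>0}\frac{\cos jx}{\cosh jy}\quad(\nu=-1),
\end{equation}
$$\mu=\frac14+12\nu\sum_{j>0}\frac{j}{e^{2jy}-\nu},$$
where $j$ runs over $\J$. These are rescaled Jacobi functions sn and cn. They belong to $A_r$ for $r<y$ and satisfy
\begin{equation}\label{ode}
-\phi''-\mu\phi+\nu\phi^3=0;
\end{equation}
this classical fact also follows from Lemma~\ref{ident} below. Note that $\partial_y\mu\ne0$, and that $\nu\mu\to+\infty$ as $y\to0$. \emph{We always take $y$ so small that $\nu\mu>0$, and we use $\mu=\mu(y)$ in \eqref{U} and \eqref{frame}.} Constants may depend on $y$ and $\K$.

The difference $w=U-\phi$ satisfies
\begin{equation}\label{w}
\partial_tw=\cL w+Q(w)+f,\qquad Q(w)=i\nu\left(2\phi|w|^2+\phi w^2+|w|^2w\right).
\end{equation}
Here, for real $a,b$ and with $W=\nu\phi^2$,
$$\cL(a+ib)=-L_-b+iL_+a,$$
$$L_-=-\partial_x^2-\mu+W,\qquad L_+=-\partial_x^2-\mu+3W .$$
For $r<y$ the real-linear operator $\cL$ is a bounded perturbation of $-i\partial_x^2$. It generates a strongly continuous group $e^{t\cL}$ on $A_r$.

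\subsection{Regularity in time}
For a smooth function $w(t,x)$ and $\sigma,r\ge0$ put
$$|w(t)|_{\sigma,r}=\sum_{m\ge0}\frac{\sigma^{2m}}{(2m)!}\|\partial_t^mw(t)\|_r\in[0,\infty],\qquad\sigma_-=\sigma/\sqrt2 .$$
Thus $|w|_{0,r}=\|w\|_r$. For functions of $t$ alone we omit $r$. We have
\begin{equation}\label{prod}
\begin{aligned}
|gh|_{\sigma,r}&\le|g|_{\sigma,r}|h|_{\sigma,r},\\
|gh|_{\sigma,r}&\le|g|_{\sigma,r}|h|_{\sigma_-,r}+|g|_{\sigma_-,r}|h|_{\sigma,r}.
\end{aligned}
\end{equation}
Indeed, by the Leibniz formula the term $\partial_t^lg\,\partial_t^{m-l}h$ enters with the product of the weights of its two factors, multiplied by
$$\binom ml\binom{2m}{2l}^{-1}\le\binom ml^{-1}\le2^{-\min(l,m-l)}.$$
The inequalities \eqref{prod} also hold when all the sums are truncated to $m\le M$.

If $f$ is smooth and $r>0$, then a solution which is continuous in $A_r$ is smooth in $t$ with values in $A_{r'}$, $r'<r$. One sees this by differentiating the equation. At an endpoint of an admissible control, the time derivatives of the solution are determined by the state alone. We write
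$$[g]_{\sigma,r}=|w(0)|_{\sigma,r},\quad\text{where $w$ solves \eqref{w} with $f=0$, $w(0)=g$.}$$

\begin{proposition}[propagation of regularity in time]\label{prop}
Let $0<r<y$, $\sigma>0$ and $T\le1$. Let $f$ be admissible on $[0,T]$, and let $w$ solve \eqref{w} with $w(0)=g$. There are $\eta_0,C>0$, depending only on $y$ and $r$, with the following properties.
\begin{itemize}
\item[i)] If $\eps=\|g\|_r+\sup_t\|f\|_r\le\eta_0$, then $w$ exists on $[0,T]$. In $A_r$ it differs by at most $C\eps^2$ from the solution of the same problem with $Q$ omitted.
\item[ii)] If $[g]_{\sigma_-,r}+\sup_t|f|_{\sigma_-,r}\le\eta_0$, then $w$ exists on $[0,T]$ and
$$\sup_t|w|_{\xi,r}\le C\Big([g]_{\xi,r}+\sup_t|f|_{\xi,r}\Big)\quad\text{for }\xi\in\{\sigma_-,\sigma\}.$$
\item[iii)] Let $w^*$ be a solution on $[0,T]$ with the same control, and assume $\sup_t|w^*|_{\sigma,r}<\infty$. If $\eps=|(w-w^*)(0)|_{\sigma,r}$ is small enough, then $w$ exists on $[0,T]$ and $\sup_t|w-w^*|_{\sigma,r}\le C^*\eps$. The threshold and $C^*$ depend on $w^*$. $\Box$
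\end{itemize}
\end{proposition}

Note that ii) requires no smallness in the stronger norm.

\begin{proof}
Item i) follows from the Duhamel formula. For $m\ge1$ the derivative $w_m=\partial_t^mw$ solves
$$\partial_tw_m=\cL w_m+\partial_t^m(Q(w)+f).$$
This equation is linear in $w_m$, with coefficients and source built from lower derivatives. If all $w_m(0)$ lie in $A_r$, it follows by induction that all $w_m$ are continuous in $A_r$ as long as $w$ is. For the truncated norms, which are then finite and continuous, the Duhamel formula gives
$$|w(t)|_{\xi,r}\le C[g]_{\xi,r}+C\int_0^t\left(|Q(w)|_{\xi,r}+|f|_{\xi,r}\right)dt' .$$
While $|w|_{\sigma_-,r}\le1$, \eqref{prod} gives $|Q(w)|_{\xi,r}\le C|w|_{\sigma_-,r}|w|_{\xi,r}$ for both values of $\xi$. A continuity argument proves existence and the bound for $\xi=\sigma_-$. The Gronwall inequality then proves the bound for $\xi=\sigma$. The constants do not depend on the truncation, so ii) follows.

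For iii) apply the same argument to $w-w^*$. As long as $|w-w^*|_{\sigma,r}\le1$, the quantity $|Q(w)-Q(w^*)|_{\sigma,r}$ is at most a constant times $|w-w^*|_{\sigma,r}$.
\end{proof}

The next two lemmas exchange the two kinds of regularity. It is essential that they preserve the sum of the two indices, apart from the arbitrarily small $r_0$.

\begin{lem}[from space to time]\label{st}
Let $\rho>0$ and let $U,\Phi$ solve \eqref{U} with $f=0$. Assume $|\Phi(0)|_{\rho,\rho}<\infty$. If $\eps=\|U(0)-\Phi(0)\|_\rho$ is small enough, then
$$|(U-\Phi)(0)|_{\sigma,\rho-\sigma}\le C\eps,\qquad0\le\sigma\le\rho .$$
The threshold and $C$ do not depend on $U$. $\Box$
\end{lem}

\begin{lem}[from time to space]\label{ts}
Let $0<r<\min(y,\sigma)$ and $r_0>0$. If $[g]_{\sigma,r_0}$ is small enough, then $[g]_{\sigma-r,r}\le C[g]_{\sigma,r_0}$. The threshold and $C$ do not depend on $g$. $\Box$
\end{lem}

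Both lemmas are proved in the Appendix.

\section{Linearization at the standing wave and local exact controllability}

The goal of this Section is the following result.

\begin{proposition}[exact steering to the standing wave]\label{local}
Let $\K$ contain at least two elements. Let $0<r<y$, $\sigma\ge128(y-r)$ and $0<T\le1$. There is $\eta>0$ such that \eqref{w} can be steered from each $g$ with $[g]_{\sigma,r}\le\eta$ to zero in time $T$. The control is admissible, and the solution satisfies $\sup_t|w|_{\sigma_-,r}<\infty$. $\Box$
\end{proposition}

We first study the linear equation. The proof of the Proposition is in Subsection~\ref{iter}.

\subsection{Explicit eigenfunctions}
For $\theta\in\C$ such that no denominator below vanishes, put
$$F_\theta(x)=\sum_{j\in\J}\frac{e^{ijx}}{\sinh((j-\theta)y)},\qquad S_l(\theta)=\sum_{j\in\J}j^ls_j(\theta),$$
where $s_j(\theta)=\coth((j-\theta)y)-\sgn j$.

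Let $\theta_*=0$ if $\nu=1$, and $\theta_*=i\pi/(2y)$ if $\nu=-1$. Then $\coth((j-\theta_*)y)$ equals $\coth jy$ or $\tanh jy$ respectively, so it is real and odd in $j$. We have $e^{2\theta_*y}=\nu$ and
$$\phi=-iF_{\theta_*}/\sqrt2,\qquad\mu=\tfrac14+3S_1(\theta_*),\qquad S_0(\theta_*)=S_2(\theta_*)=0 .$$

\begin{lem}\label{ident}
With $D(\theta)=S_1(\theta)-S_1(\theta_*)$ there holds
\begin{equation}\label{LF}
L_-F_\theta=iS_0F_\theta'+DF_\theta,\qquad L_+F_\theta'=3iS_2F_\theta-3DF_\theta' .
\end{equation}
In particular $L_-\phi=0$ and $L_+\phi'=0$. The real zeros of $\phi$ are simple and form the set $x_0+2\pi\Z$, where $x_0=0$ for $\nu=1$ and $x_0=\pi$ for $\nu=-1$. $\Box$
\end{lem}

\begin{proof}
The function
$$R(z)=\frac{i}{\sin(z/2)}+\sum_js_je^{ijz}$$
is meromorphic for $|\im z|<2y$. Summing a geometric series we get
\begin{align*}
F_\theta(z-iy)&=e^{\theta y}R(z)&&\text{for }0<\im z<2y,\\
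F_\theta(z+iy)&=e^{-\theta y}R(z)&&\text{for }-2y<\im z<0 .
\end{align*}
Hence $F_\theta$ extends meromorphically to $\C$, with
\begin{equation}\label{mult}
F_\theta(x+2\pi)=-F_\theta(x),\qquad F_\theta(x+2iy)=e^{-2\theta y}F_\theta(x).
\end{equation}
Modulo the lattice $2\pi\Z+2iy\Z$ it has a single simple pole, at $-iy$. By the argument principle it also has a single simple zero. As $\phi(x_0)=0$ by \eqref{phi}, the claim about zeros follows.

An entire function satisfying \eqref{mult} is zero, since its Fourier coefficients obey $g_j(e^{-2jy}-e^{-2\theta y})=0$. The potential $W$ is doubly periodic, so all terms in \eqref{LF} satisfy \eqref{mult}. It therefore suffices to compare principal parts at $z=x+iy=0$.

We have $R/(2i)=z^{-1}+a_0+a_1z+a_2z^2+O(z^3)$, where
$$a_0=\frac{S_0}{2i},\qquad a_1=\frac1{24}+\frac{S_1}2,\qquad a_2=\frac{iS_2}4 .$$
For $\theta=\theta_*$ this gives $W=2z^{-2}+2\mu/3+O(z^2)$. So the principal parts of $L_-R/(2i)$ and $L_+R'/(2i)$ are, respectively,
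$$2a_0z^{-2}+(2a_1-\mu/3)z^{-1},\qquad(6a_1-\mu)z^{-2}+12a_2z^{-1}.$$
Since $2a_1-\mu/3=D$, this proves \eqref{LF}.
\end{proof}

For $n\ge1$ the real function $D$ runs from $-\infty$ to $+\infty$ on the interval $(n-\frac12,n+\frac12)$. Fix a zero $\theta_n=n+\frac12-\delta_n$ in this interval. Write $\sgn j=\sgn(j-\theta_n)+2\cdot\mathbf{1}_{0<j<n}$ and single out the two terms with $j=n\pm\frac12$. This gives
$$0=D(\theta_n)=-n^2+\frac{n+\frac12}{y\delta_n}-\frac{n-\frac12}{y(1-\delta_n)}+O(n).$$
It follows first that $\delta_n=O(1/n)$, and then that $\delta_n\sim1/(yn)$. Define
$$q_n=\sinh(\delta_ny)F_{\theta_n},\qquad q_{-n}(x)=q_n(-x)=\overline{q_n(x)} .$$
The Fourier coefficients are real, $q_{-n,j}=q_{n,-j}$, and
\begin{equation}\label{coef}
q_{n,n+1/2}=1,\qquad|q_{n,j}|\asymp n^{-1}e^{-y|j-n|}\quad\text{for }j\ne n+\tfrac12 .
\end{equation}
The sign $\asymp$ denotes a two-sided bound with constants independent of $n$ and $j$. Below, $m$ is a nonzero integer and $n=|m|$.

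By \eqref{LF}, with $S_0,S_2$ evaluated at $\theta_n$,
\begin{equation}\label{Lq}
L_-q_{\pm n}=\pm iS_0q_{\pm n}',\qquad L_+q_{\pm n}'=\pm3iS_2q_{\pm n}.
\end{equation}
Hence $L_+L_-q_m=\Lambda_nq_m$, where $\Lambda_n=-3S_0S_2$. Put $d_n=\langle L_-q_m,q_m\rangle$. Note also that
\begin{equation}\label{cross}
\langle L_-q_n,q_{-n}\rangle=-S_0\sum_jj\,q_{n,j}q_{n,-j}=0 .
\end{equation}

\begin{lem}\label{simple}
The numbers $d_n$ are positive. The numbers $\Lambda_n$ are positive and pairwise distinct. $\Box$
\end{lem}

This Lemma is proved in the Appendix. Put $\lambda_n=\sqrt{\Lambda_n}$ and $\kappa_{\pm n}=\mp S_0/\lambda_n$. Taking the Fourier coefficients of index $J=n+\frac12$ in \eqref{Lq} we get $-S_0J=J^2+O(1)$ and $3S_2=J^3+O(J)$. With \eqref{coef} this yields
\begin{equation}\label{asym}
\lambda_n=(n+\tfrac12)^2+O(1),\qquad\kappa_m=O(1/n),\qquad d_n\asymp\lambda_n .
\end{equation}
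Moreover
\begin{equation}\label{orth}
(L_-q_m)_j=\lambda_n\kappa_m\,j\,q_{m,j},\qquad\langle L_-q_m,q_{m'}\rangle=0\quad(m'\ne m).
\end{equation}
The orthogonality follows from \eqref{cross}, from the symmetry of $L_-L_+L_-$ and from Lemma~\ref{simple}.

We need two more functions. By \eqref{ode}, the function $\psi=\partial_y\phi/\partial_y\mu$ satisfies $L_+\psi=\phi$. It has the parity of $\phi$, and $\langle\psi,\phi\rangle\ne0$ because $\partial_y\langle\phi,\phi\rangle<0$.

Next, the numbers $\partial_\theta s_j(\theta_*)$ are even in $j$ and have the sign of $\nu$. So $D'(\theta_*)=0$, while $S_0'(\theta_*)$ is real and nonzero. Define $\chi$ by
$$\chi_j=\frac{iy}{S_0'(\theta_*)}\coth((j-\theta_*)y)\,\phi_j .$$
Differentiating the first identity in \eqref{LF} at $\theta_*$ we get $L_-\chi=-\phi'$. The function $\chi$ is real and has the parity of $\phi'$. Also $\langle\chi,\phi'\rangle\ne0$, since all terms of this sum have the same sign.

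Both $\psi$ and $\chi$ lie in $A_r$ for $r<y$. From $q_m=\lambda_n^{-2}L_+L_-q_m$ and the equations for $\phi,\phi',\psi,\chi$ we obtain
\begin{equation}\label{orth0}
\langle L_-q_m,\phi\rangle=\langle q_m,\phi'\rangle=\langle q_m,\psi\rangle=\langle L_-q_m,\chi\rangle=0 .
\end{equation}

\subsection{Coordinates}
For $w=a+ib$ with real $a,b$ define the real-linear functionals
\begin{align*}
z_m(w)&=\langle a,q_m\rangle+i\lambda_n^{-1}\langle b,L_-q_m\rangle\in\C,\\
\zeta(w)&=\left(\langle a,\phi\rangle,\langle b,\phi'\rangle,\langle b,\psi\rangle,\langle a,\chi\rangle\right)\in\mathbb{R}^4 .
\end{align*}
The definition of $\cL$ gives $z_m(\cL w)=i\lambda_nz_m(w)$ and $\zeta(\cL w)=(0,0,\zeta_1(w),\zeta_2(w))$. Therefore
\begin{equation}\label{flow}
\begin{aligned}
z_m(e^{t\cL}w)&=e^{i\lambda_nt}z_m(w),\\
\zeta(e^{t\cL}w)&=\zeta(w)+t\,(0,0,\zeta_1(w),\zeta_2(w)).
\end{aligned}
\end{equation}
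Fix $r\in(0,y)$ and put
$$c_0(w)=|\zeta(w)|,\qquad c_n(w)=e^{rn}\left(|z_n(w)|+|z_{-n}(w)|\right),\quad n\ge1 .$$

\begin{lem}\label{coord}
For $w\in A_r$ there holds
$$\sup_nc_n(w)\le C\|w\|_r,\qquad\|w\|_r\le C\sum_{n\ge0}c_n(w).\ \Box$$
\end{lem}

\begin{proof}
By \eqref{coef}, \eqref{asym} and \eqref{orth}, the $j$-th coefficients of $q_m$ and of $\lambda_n^{-1}L_-q_m$ are at most $C(1+|j-m|)e^{-y|j-m|}$ in modulus. This gives the first estimate. It also shows that for $z\in\C$ the function
$$w_m(z)=d_n^{-1}\left(\re(zL_-q_m)+i\lambda_n\im(zq_m)\right)$$
satisfies $\|w_m(z)\|_r\le Ce^{rn}|z|$. By \eqref{orth} and \eqref{orth0}, its coordinate $z_m$ equals $z$ and all its other coordinates vanish.

By \eqref{orth0} and parity, each of the functions $\psi,i\chi,i\phi,\phi'$ has exactly one nonzero coordinate, namely $\zeta_1,\zeta_2,\zeta_3,\zeta_4$ respectively. So if $\sum c_n(w)<\infty$, there is an element of $A_r$ of norm at most $C\sum c_n(w)$ with the same coordinates as $w$. It remains to show that the coordinates separate points.

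Consider the operator on the antiperiodic $L^2$ which sends $e_{\pm(n+1/2)}$ to $q_{\pm n}$, $e_{1/2}$ to $\phi$ and $e_{-1/2}$ to $\chi$. By \eqref{coef} it is a Hilbert--Schmidt perturbation of the identity. It is injective: pair a vanishing combination with each $L_-q_m$, and then use the opposite parities of $\phi$ and $\chi$. Hence it is invertible, and the functions $q_m,\phi,\chi$ form a Riesz basis.

Let all coordinates of $a+ib$ vanish. From $z_m=\overline{z_{-m}}=0$ we get $\langle a,q_m\rangle=\langle b,L_-q_m\rangle=0$. Then $a$ is orthogonal to the basis, so $a=0$. Expanding $b$ in the basis shows that it is a combination of $\phi$ and $\chi$. Now $\zeta_2=\zeta_3=0$ gives $b=0$.
\end{proof}

\subsection{Control of finitely many coordinates}
Write $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$. Fix a smooth $\beta\ge0$, supported in $[0,1]$, with $\int\beta=1$ and $|\hat\beta(\omega)|\le Ce^{-c|\omega|^{2/3}}$. Any such bump function of Gevrey order $3/2$ will do. Put $\beta_\tau(t)=\tau^{-1}\beta(t/\tau)$.

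\begin{lem}[biorthogonal functions]\label{bio}
Let $\sigma>0$. For $0<\tau\le1$ there are smooth functions $h_n$, $n\ge0$, on $\mathbb{R}$, supported in $[0,\tau]$, such that:
\begin{itemize}
\item[i)] for $n,k\ge1$, $\hat h_n(\lambda_k)=\delta_{nk}$ and $\hat h_n(-\lambda_k)=\hat h_n(0)=\hat h_n'(0)=0$;
\item[ii)] $h_0$ is real, $\hat h_0(0)=1$ and $\hat h_0(\pm\lambda_k)=0$ for $k\ge1$;
\item[iii)] $\sup_t|h_n|_\xi\le e^{C/\tau^2}e^{\xi n}$ for $0\le\xi\le\sigma$, and $\sup_t|\beta_\tau|_\sigma\le e^{C/\tau^2}$.
\end{itemize}
The constant $C$ does not depend on $n$ or $\tau$. $\Box$
\end{lem}

The proof is in the Appendix.

\begin{lem}[linear step]\label{lin}
Let $\K$ contain at least two elements, let $\sigma>0$ and put $\ell=2(y-r)$. For $g\in A_r$, $N\ge0$ and $0<\tau\le1$ there is an admissible control $f$ on $[0,\tau]$ such that
$$\tilde g=g+\int_0^\tau e^{-t\cL}f(t)\,dt$$
satisfies $c_n(\tilde g)=0$ for $n\le N$ and $c_n(\tilde g)=c_n(g)$ for $n>N$. Moreover
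\begin{equation}\label{cost}
\sup_t|f|_{\xi,r}\le e^{C/\tau^2}\sum_{n\le N}e^{(\xi+\ell)n}c_n(g),\qquad0\le\xi\le\sigma,
\end{equation}
with $C$ independent of $g$, $N$ and $\tau$. $\Box$
\end{lem}

\begin{proof}
We build one control for each $z_m$ with $n\le N$, and one for $\zeta$, so that none of them changes the other coordinates. Then $f$ is their sum.

Fix distinct $j_1,j_2\in\mathcal{J}$. Since
$$j_2(1+\kappa_mj_1)-j_1(1+\kappa_mj_2)=j_2-j_1,$$
for each $m$ we can choose $j\in\{j_1,j_2\}$ with $|1+\kappa_mj|\ge c>0$. By \eqref{orth}, for all $p\in\C$ and $m'\ne0$,
$$z_{m'}(pe_j)=\tfrac12(1+\kappa_{m'}j)\left(p\,q_{m',j}+\bar p\,q_{m',-j}\right).$$
For $\alpha\in\C$ consider the control
$$\left(\alpha q_{m,j}h_n(t)-\bar\alpha q_{m,-j}\overline{h_n(t)}\right)e_j .$$
By \eqref{flow} and Lemma~\ref{bio}, it contributes nothing to $\zeta(\tilde g)$, nor to $z_{m'}(\tilde g)$ with $|m'|\ne n$. Its contribution to $z_{-m}(\tilde g)$ vanishes because $q_{-m,\pm j}=q_{m,\mp j}$. Its contribution to $z_m(\tilde g)$ is
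$$\tfrac12\alpha(1+\kappa_mj)\left(q_{m,j}^2-q_{m,-j}^2\right).$$
The ratio $|q_{n,j}/q_{n,-j}|=|\sinh((j+\theta_n)y)/\sinh((j-\theta_n)y)|$ never equals $1$, and it tends to $e^{2jy}\ne1$. So \eqref{coef} gives
$$|q_{m,j}^2-q_{m,-j}^2|\asymp n^{-2}e^{-2yn}.$$
Choose $\alpha$ so that the contribution is $-z_m(g)$. Then
$$|\alpha q_{m,\pm j}|\le Cne^{yn}|z_m(g)|\le Ce^{\ell n}c_n(g).$$

For $\zeta$ take the control $h_0(t)f^0+h_0'(t)f^1$, where $f^0,f^1$ lie in the span of $e_{j_1},e_{j_2}$. It changes no $z_m$. Its contribution to $\zeta(\tilde g)$ is
$$\zeta(f^0)+\left(0,0,\zeta_1(f^1-\bar tf^0),\zeta_2(f^1-\bar tf^0)\right),\qquad\bar t=\int th_0(t)\,dt .$$
On this span the map
$$f\mapsto(\zeta_1(f),\zeta_2(f))=\Big(\re\sum_jf_j\bar\phi_j,\ -\re\sum_jjf_j\bar\phi_j\Big)$$
is onto $\mathbb{R}^2$, because all $\phi_j$ are nonzero. Choose $f^0$ to cancel $\zeta_1(g),\zeta_2(g)$, and then $f^1$ to cancel the last two components. Both have norm at most $e^{C/\tau^2}c_0(g)$. The estimate \eqref{cost} now follows from Lemma~\ref{bio}\,iii).
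\end{proof}

\subsection{Proof of Proposition~\ref{local}}\label{iter}
For $k\ge0$ put
$$t_k=\frac{kT}{k+1},\qquad\tau_k=t_{k+1}-t_k,\qquad\eps_k=\eta^{(3/2)^k}.$$
The symbol $\Gamma_k$ stands for $e^{C/\tau_k^2}$, where $C$ is independent of $k$ and $\eta$ and may change from line to line. Since $\tau_k^{-2}$ grows polynomially in $k$, for small $\eta$ each of the finitely many occurrences of $\Gamma_k$ below satisfies
\begin{equation}\label{gam}
\Gamma_k\le\eps_k^{-1/32}\quad\text{for all }k .
\end{equation}

We construct by induction admissible controls $f^{(k)}$ on $[t_k,t_{k+1}]$ such that
\begin{equation}\label{ind}
\begin{gathered}
\sup_t|f^{(k)}|_{\sigma,r}\le\eps_k^{-3/16},\qquad\sup_t|f^{(k)}|_{\sigma_-,r}\le\eps_k^{1/16},\\
\|w(t_{k+1})\|_r\le\eps_{k+1}.
\end{gathered}
\end{equation}
Assume this has been done for all indices less than $k$. Then $\|w(t_k)\|_r\le\eps_k$; for $k=0$ this holds by hypothesis.

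\subsubsection{Decay of the averaged coordinates}
Let $\tilde w$ be the solution with $\tilde w(0)=g$, driven by the controls already built and by the zero control after $t_k$. For small $\eta$, Proposition~\ref{prop}\,ii) applies to it on all of $[0,T]$. As $\eps_{k-1}^{-3/16}=\eps_k^{-1/8}$ for $k\ge1$, we obtain
\begin{equation}\label{top}
\sup_t|\tilde w|_{\sigma,r}\le C\eps_k^{-1/8}.
\end{equation}
Define
$$g_k=\int\beta_{\tau_k}(t)\,e^{-t\cL}\tilde w(t_k+t)\,dt .$$
By Proposition~\ref{prop}\,i),
\begin{equation}\label{gk}
\|g_k-w(t_k)\|_r\le C\eps_k^2 .
\end{equation}
In particular $c_n(g_k)\le C\eps_k$ for all $n$.

By \eqref{flow}, $z_m(g_k)=\hat h(\lambda_n)$, where $h(t)=\beta_{\tau_k}(t)z_m(\tilde w(t_k+t))$. Multiply the inequalities $\lambda_n^l|\hat h(\lambda_n)|\le\int|\partial_t^lh|\,dt$ by $\sigma^{2l}/(2l)!$ and sum over $l$. This gives
$$\cosh(\sigma\sqrt{\lambda_n})\,|z_m(g_k)|\le\int|h|_\sigma\,dt\le\Gamma_k\eps_k^{-1/8}e^{-rn}.$$
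The last step uses \eqref{prod}, \eqref{top} and Lemmas~\ref{coord} and~\ref{bio}. Since $\sqrt{\lambda_n}=n+O(1)$, we conclude that
\begin{equation}\label{decay}
c_n(g_k)\le\Gamma_k\min\left(\eps_k,\ \eps_k^{-1/8}e^{-\sigma n}\right),\qquad n\ge0 .
\end{equation}
The geometric mean of the two bounds, with weights $1/4$ and $3/4$, gives also
\begin{equation}\label{decay2}
c_n(g_k)\le\Gamma_k\eps_k^{5/32}e^{-\sigma_-n},
\end{equation}
because $\sigma_-\le3\sigma/4$.

\subsubsection{The correction}
Define $N$ by $e^{-\sigma N}=\eps_k^2$. Since $\ell\le\sigma/64$, we have $\sum_{n\le N}e^{\ell n}\le C\eps_k^{-1/32}$. Let $f^{(k)}$ be the control given by Lemma~\ref{lin} for $g_k,N,\tau_k$, shifted to $[t_k,t_{k+1}]$. By \eqref{cost}, \eqref{decay} and \eqref{decay2},
\begin{gather*}
\sup_t|f^{(k)}|_{\sigma,r}\le\Gamma_k\eps_k^{-5/32},\qquad
\sup_t|f^{(k)}|_{\sigma_-,r}\le\Gamma_k\eps_k^{1/8},\\
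\sup_t\|f^{(k)}\|_r\le\Gamma_k\eps_k^{31/32}.
\end{gather*}
With \eqref{gam} this proves the first two inequalities in \eqref{ind}.

Let $\tilde g_k$ be as in Lemma~\ref{lin}. By Lemma~\ref{coord} and \eqref{decay},
$$\|\tilde g_k\|_r\le C\sum_{n>N}c_n(g_k)\le\Gamma_k\eps_k^{15/8}.$$
By \eqref{gk} and Proposition~\ref{prop}\,i), the new state satisfies
$$\|w(t_{k+1})-e^{\tau_k\cL}\tilde g_k\|_r\le\Gamma_k\eps_k^{31/16}.$$
Hence $\|w(t_{k+1})\|_r\le\Gamma_k\eps_k^{15/8}\le\eps_k^{3/2}=\eps_{k+1}$. The induction is complete.

\subsubsection{Conclusion}
Let $f$ be the concatenation of all $f^{(k)}$, with $f(T)=0$. By the second inequality in \eqref{ind}, each derivative of $f$ tends to zero as $t\to T$. So $f$ is admissible on $[0,T]$. By Proposition~\ref{prop}\,ii), the solution exists on $[0,T]$ and $\sup_t|w|_{\sigma_-,r}<\infty$. Finally $w(T)=\lim_kw(t_k)=0$. $\Box$

\section{Exact controllability proof (Main result 1)}

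We need approximate controllability in analytic norms. It is proved in Section~\ref{sat}.

\begin{proposition}[approximate controllability in $A_\rho$]\label{approx}
Let $\K$ be saturating, $\rho>0$, $U^0,U^1\in A_\rho$ and $\eps>0$. There is an admissible control on an interval of length less than $\eps$ for which the solution of \eqref{U} starting at $U^0$ exists in $A_\rho$ and ends within $\eps$ of $U^1$ in $A_\rho$. $\Box$
\end{proposition}

Choose $\rho>0$ with $u^0,u^1\in A_\rho$, and then $y<\rho$ with $\nu\mu(y)>0$. The substitution \eqref{frame}, at the times $0$ and $T$, turns $u^0,u^1$ into antiperiodic states $U^0,U^1\in A_\rho$. Put $\tau=\min(1,T/6)$. We first show that each state in $A_\rho$ can be steered to $\phi_y$ in time $T/2$ by an admissible control.

\subsection{Joining two standing waves}
For $y_1>y$ put $\omega=\mu(y_1)-\mu(y)$. The function $\Phi(t)=e^{i\omega t}\phi_{y_1}$ solves \eqref{U} with $f=0$. So $g^*=\phi_{y_1}-\phi_y$ satisfies
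$$[g^*]_{64y,\,y/2}=\|g^*\|_{y/2}+\left(\cosh(64y\sqrt{|\omega|})-1\right)\|\phi_{y_1}\|_{y/2},$$
and this tends to zero as $y_1\to y$.

Fix $y_1\in(y,\min(\rho,3y/2))$ so close to $y$ that Proposition~\ref{local} applies to $g^*$, with the indices $64y$ and $y/2$ and the time $\tau$. We obtain an admissible control $f^*$ on $[0,\tau]$ and a solution $w^*$ of \eqref{w} with
\begin{equation}\label{wstar}
w^*(0)=g^*,\qquad w^*(\tau)=0,\qquad\sup_t|w^*|_{2y,\,y/2}<\infty .
\end{equation}

\subsection{An open set of states which can be steered to $\phi_y$}
Choose $\sigma$ and $\rho_1$ with
$$y<\sigma<\rho_1<y_1,$$
and put $r_0=\rho_1-\sigma$. Then $\sigma<2y$ and $0<r_0<y/2$. Since $\sigma>y$, we can also fix $r\in(0,y)$ so close to $y$ that
\begin{equation}\label{room}
\sigma-r\ge128(y-r).
\end{equation}

Let $U$ be a state for which $\eps=\|U-\phi_{y_1}\|_{\rho_1}$ is small. Let $w$ solve \eqref{w} with the control $f^*$ and $w(0)=U-\phi_y$. We have $|\Phi(0)|_{\rho_1,\rho_1}<\infty$, and $f^*$ vanishes to infinite order at $0$. So Lemma~\ref{st} gives
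$$|(w-w^*)(0)|_{\sigma,r_0}\le C\eps .$$
By \eqref{wstar} and Proposition~\ref{prop}\,iii), $w$ exists on $[0,\tau]$ and a bound of the same form holds at the time $\tau$. All time derivatives of $w^*$ vanish there. Hence $[w(\tau)]_{\sigma,r_0}\le C\eps$, and Lemma~\ref{ts} gives
$$[w(\tau)]_{\sigma-r,\,r}\le C\eps .$$
In view of \eqref{room}, for small $\eps$ Proposition~\ref{local} steers $w(\tau)$ to zero in a further time $\tau$.

Thus every state in some $A_{\rho_1}$-neighborhood of $\phi_{y_1}$ can be steered exactly to $\phi_y$ in time $2\tau$.

\subsection{End of the proof}
By Proposition~\ref{approx}, any state in $A_\rho\subset A_{\rho_1}$ can be brought into this neighborhood in time less than $\tau$. It can therefore be steered to $\phi_y$ in time less than $T/2$. As $\phi_y$ is an equilibrium of \eqref{U}, we may then wait there until the time $T/2$.

Put $g^\dagger(x)=-\nu\,\overline{g(-x)}$. This involution fixes $\phi_y$, and it preserves each $A_r$ and each line $\C e_j$. If $U(t)$ solves \eqref{U} with the control $f(t)$, then $U(T-t)^\dagger$ solves it with the control $-f(T-t)^\dagger$.

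Steer $(U^1)^\dagger$ to $\phi_y$ on $[0,T/2]$ and apply this symmetry. We get a solution which goes from $\phi_y$ to $U^1$ on $[T/2,T]$. Joined to the solution from $U^0$ to $\phi_y$, it steers $U^0$ to $U^1$ by a smooth control. The whole solution is continuous in some $A_{r'}$ with $r'>0$, and hence smooth in $(t,x)$. Returning to $u$ by \eqref{frame} proves Main result~\ref{m1}. $\Box$

\section{Description of attainable sets: proof of Main result 2}\label{attain}

i) Let $u$ be a trajectory and $M=\max_t\|u(t)\|_0$. Let $\tau$ be the existence time of Proposition~\ref{loc} for the bound $M+1+\|V\|_{L^1([0,T];A_1)}$.

If $u(t_0)$ is analytic, then $\|u(t_0)\|_r\le M+1$ for some $r\in(0,1]$, by dominated convergence. So there is a solution with values in $A_r$ on $[0,T]\cap[t_0-\tau,t_0+\tau]$. By uniqueness in $A_0$ it coincides with $u$. As $\tau$ depends neither on $t_0$ nor on $r$, finitely many such steps cover $[0,T]$.

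ii) The functions with spectrum in $k_0+q\Z$ form a closed subspace of $A_0$. It contains the values of $V$ and is preserved by the linear group and by the map $u\mapsto|u|^2u$. Trajectories which start in this subspace therefore stay in it. With i) this gives $\mathcal{A}_{T,u^0}\subseteq C^\omega_\K$.

For the converse let first $q=0$, so that $\K=\{k_0\}$. Then $c(t)e^{ik_0x}$ is a trajectory for every smooth $c(t)$. If $q\ge1$, substitute
$$u(t,x)=q\,e^{i(k_0x+k_0^2t)}\,\tilde u\left(q^2t,\ q(x+2k_0t)\right).$$
The function $\tilde u$ solves \eqref{nls}--\eqref{source} with the saturating set $(\K-k_0)/q$. At each instant the substitution maps $C^\omega(\T)$ onto $C^\omega_\K$. It remains to apply Main result~\ref{m1} with the time $q^2T$. $\Box$

\section{Saturating sets of controlled modes and approximate controllability}\label{sat}

In \cite{Sar} a set is called saturating if the operation $(k,k')\mapsto2k-k'$ generates the whole lattice from it. Consider a subset of $\Z$, or of $\J$, which has at least two points and is invariant under this operation. It contains the arithmetic progression through two of its points at minimal distance. By minimality it contains no other points. Conversely, each progression is invariant. Hence the operation generates from $\K$ exactly the progression $k_0+q\Z$, and the two definitions agree.

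\begin{proof}[Proof of Proposition~\ref{approx}]
Let $\mathcal{E}$ be the set of $h\in A_\rho$ such that the conclusion holds with $U^1=U^0+h$, for all $U^0\in A_\rho$ and $\eps>0$. This set is closed. By continuous dependence it is also closed under addition. It contains $\C e_j$ for $j\in\mathcal{J}$: apply the control $\beta_\tau(t)h$ and let $\tau\to0$.

Let $h$ be a trigonometric polynomial with $\mathbb{R}h\subset\mathcal{E}$. Let $U$ be the uncontrolled solution with $U(0)=U^0+\delta^{-1/3}h$. Then $Y(t)=U(\delta t)-\delta^{-1/3}h$ satisfies $Y(0)=U^0$ and
$$\partial_tY=i\delta(-\partial_x^2-\mu)(Y+\delta^{-1/3}h)+i\nu|h+\delta^{1/3}Y|^2(h+\delta^{1/3}Y).$$
On bounded subsets of $A_\rho$ the right-hand side is
$$i\delta(-\partial_x^2-\mu)Y+i\nu|h|^2h+O(\delta^{1/3}).$$
The group generated by its linear part tends strongly to the identity as $\delta\to0$. So for small $\delta$ the solution $Y$ exists on $[0,1]$, and $Y(1)\to U^0+i\nu|h|^2h$.

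The translations by $\delta^{-1/3}h$ before this motion and by $-\delta^{-1/3}h$ after it can be realized with any accuracy in arbitrarily short time. We fix $\delta$ first, then the last control, and then the first one. It follows that $i\nu|h|^2h\in\mathcal{E}$.

Suppose now that $\C e_j$ and $\C e_{j'}$ lie in $\mathcal{E}$. Take $h=c(e_j+\alpha e_{j'})$ with $c\in\C$ and $|\alpha|=1$. Since $|c|^2c$ takes all complex values, $\mathcal{E}$ contains all complex multiples of
$$3e_j+3\alpha e_{j'}+\bar\alpha e_{2j-j'}+\alpha^2e_{2j'-j}.$$
Multiplying by $\alpha$ and summing over the fourth roots of unity, we get $\C e_{2j-j'}\subset\mathcal{E}$. As $\K$ is saturating, $\mathcal{E}$ contains all antiperiodic trigonometric polynomials. Being closed, it contains all antiperiodic elements of $A_\rho$.
\end{proof}

\section{Appendix: some proofs}

In the first two proofs all functions are evaluated at $t=0$. We use the identities
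\begin{equation}\label{beta}
\frac{\xi^{a+b+1}}{(a+b+1)!}=\int_0^\xi\frac{(\xi-\eta)^a}{a!}\frac{\eta^b}{b!}\,d\eta,
\end{equation}
\begin{equation}\label{cosh}
\cosh B\xi=1+B^2\int_0^\xi(\xi-\eta)\cosh B\eta\,d\eta .
\end{equation}

\subsection{Proof of Lemma~\ref{st}}
The difference $Y=U-\Phi$ satisfies $\partial_tY=-i\partial_x^2Y+G$. Here $G$ is a polynomial in $Y,\bar Y,\Phi,\bar\Phi$, and each of its monomials contains $Y$ or $\bar Y$. Hence
$$\partial_t^mY=(-i\partial_x^2)^mY+\sum_{p+l=m-1}(-i\partial_x^2)^p\partial_t^lG .$$
For $0\le\xi\le\rho$ let $Z_M(\xi)$ and $Z_M^G(\xi)$ be the norms $|Y|_{\xi,\rho-\xi}$ and $|G|_{\xi,\rho-\xi}$, truncated to $m\le M$. We estimate each Fourier coefficient separately. We use \eqref{beta} with $a=2p+1$, $b=2l$, and the bounds
$$\sum_m\frac{(\xi j)^{2m}}{(2m)!}\le e^{\xi|j|},\qquad
\sum_p\frac{(\xi-\eta)^{2p+1}j^{2p}}{(2p+1)!}\le(\xi-\eta)e^{(\xi-\eta)|j|}.$$
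This yields
$$Z_{M+1}(\xi)\le\eps+\int_0^\xi(\xi-\eta)Z_M^G(\eta)\,d\eta .$$
By \eqref{prod}, $Z_M\le1$ implies $Z_M^G\le B^2Z_M$, where $B$ depends only on $\mu$ and $|\Phi(0)|_{\rho,\rho}$. Assume $\eps\cosh B\rho\le1$. Since $Z_0\le\eps$, induction and \eqref{cosh} give $Z_M(\xi)\le\eps\cosh B\xi$ for all $M$. $\Box$

\subsection{Proof of Lemma~\ref{ts}}
The uncontrolled equation \eqref{w} reads
$$\partial_x^2w=i\partial_tw+G,\qquad G=-\mu w+\nu\left(|\phi+w|^2(\phi+w)-\phi^3\right).$$
For $n=2p+\iota$ with $\iota\in\{0,1\}$ it gives
\begin{equation}\label{side}
\partial_x^nw=(i\partial_t)^p\partial_x^\iota w+\sum_{l<p}(i\partial_t)^l\partial_x^{n-2l-2}G .
\end{equation}
For $0\le\xi\le r$ put
$$Z_M(\xi)=\sum_{n\le M}\frac{\xi^n}{n!}|\partial_x^nw|_{\sigma-\xi,0},$$
and define $Z_M^G$ in the same way. Then $Z_M(\xi)$ increases to $|w|_{\sigma-\xi,\xi}$ as $M\to\infty$. By the binomial formula,
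$$\sum_l\frac{a^{2l}}{(2l)!}|\partial_t^lh|_{b,0}\le|h|_{a+b,0}\qquad(a,b\ge0).$$
We apply this inequality to both terms of \eqref{side}. In the second term we first use \eqref{beta} with the exponents $2l+1$ and $n-2l-2$. We obtain
$$Z_{M+2}(\xi)\le\eps+\int_0^\xi(\xi-\eta)Z_M^G(\eta)\,d\eta,$$
where $\eps=|w|_{\sigma,0}+r|\partial_xw|_{\sigma,0}\le C[g]_{\sigma,r_0}$.

The expression which defines $Z_M$ is submultiplicative, and its value on $\phi$ is at most $\|\phi\|_r<\infty$. So $Z_M\le1$ implies $Z_M^G\le B^2Z_M$, with $B$ depending only on $y$ and $r$. Assume $\eps\cosh Br\le1$. Since $Z_0,Z_1\le\eps$, induction gives $Z_M(\xi)\le\eps\cosh B\xi$ for all $M$. Take $\xi=r$. $\Box$

\subsection{Proof of Lemma~\ref{simple}}
Put $o_n=q_n-\nu q_{-n}$. This function has the parity of $\phi$ and vanishes at $x_0$ and $x_0+2\pi$. For $j>0$ its $j$-th Fourier coefficient is a positive multiple of
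$$\frac1{\sinh((j-\theta_n)y)}+\frac\nu{\sinh((j+\theta_n)y)},$$
so it has the sign of $j-\theta_n$. Hence no two of the functions $\phi,o_1,o_2,\dots$ are proportional.

By Lemma~\ref{ident}, $\phi$ has no zeros in $(x_0,x_0+2\pi)$. It is therefore the ground state of $L_-$ with Dirichlet conditions on this interval, with eigenvalue $0$. With \eqref{cross} we get $2d_n=\langle L_-o_n,o_n\rangle>0$. In particular $S_0(\theta_n)\ne0$.

\emph{Defocusing case.} Here $\phi>0$ on $(0,2\pi)$, and $L_+=L_-+2\phi^2$ is positive definite under Dirichlet conditions. The function $L_-o_n$ is nonzero, odd and antiperiodic. Thus
$$2\Lambda_nd_n=\langle L_+L_-o_n,L_-o_n\rangle>0 .$$

Suppose that $\Lambda_n=\Lambda_k=\Lambda$ with $n\ne k$. Some nontrivial real combination $h$ of the real functions $io_n,io_k$ has $h'(0)=0$. Put $p=-L_-h$, so that $-L_+p=\Lambda h$. Both $h$ and $p$ vanish at $0$ and $2\pi$. By uniqueness for this system of ODEs $p'(0)\ne0$, and we normalize $p'(0)=1$. Then $p\sim x$ and $h\sim x^3/6$ as $x\to0$. Furthermore
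$$(\phi h'-\phi'h)'=\phi p,\qquad(\phi p'-\phi'p)'=\phi\left(2\phi^2p+\Lambda h\right).$$
As long as $h$ and $p$ are positive, both Wronskians are positive, and so $h/\phi$ and $p/\phi$ increase. Hence $h,p>0$ on $(0,2\pi)$. Then $\phi h'-\phi'h$ increases strictly on $[0,2\pi]$. This is impossible, since it vanishes at both ends.

\emph{Focusing case.} Write $h=q_n$ and $\gamma=-3S_2/S_0$, so that $\Lambda_n=\gamma S_0^2$. The first equation in \eqref{Lq} is
\begin{equation}\label{second}
h''=(W-\mu)h-iS_0h' .
\end{equation}
Substitute \eqref{Lq} and \eqref{second} into the identity $L_+h'=(L_-h)'-W'h+2Wh'$. The result is
\begin{equation}\label{first}
(2W+S_0^2)h'=\left(W'-iS_0(W-\mu+\gamma)\right)h .
\end{equation}
At $x=\pi$ we have $W=W'=0$ and $W''=-2\phi'(\pi)^2<0$. So \eqref{first} is regular near $\pi$, and $h(\pi)\ne0$. For $P=h'/h$ it gives
$$P(\pi)=i(\mu-\gamma)/S_0,\qquad P'(\pi)=W''(\pi)/S_0^2 .$$
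By \eqref{second}, $P'+P^2=-\mu-iS_0P$ at $\pi$. Together these relations yield
$$\Lambda_n=\gamma S_0^2=(\gamma-\mu)^2+2\phi'(\pi)^2>0 .$$
Thus $\gamma>0$. Since $\mu<0$ by our choice of $y$, the value of $\Lambda_n$ determines $\gamma$, and it determines $S_0$ up to sign.

If $\Lambda_k=\Lambda_n$, then $q_k$ or $q_{-k}=\bar q_k$ solves the same equation \eqref{first} as $q_n$. It is then proportional to $q_n$ near $\pi$, and everywhere by analyticity. So $o_k$ is proportional to $o_n$, and $k=n$. $\Box$

\subsection{Proof of Lemma~\ref{bio}}
Put $\lambda_0=0$ and $\lambda_{-k}=-\lambda_k$. By \eqref{asym} and Lemma~\ref{simple} there is $c>0$ such that $|\lambda_k-\lambda_n|\ge c(k-n)^2$ for all integers $k,n$. Define
$$E_0(\omega)=\prod_{k\ge1}\Big(1-\frac{\omega^2}{\lambda_k^2}\Big),\qquad
E_n(\omega)=\frac\omega{\lambda_n}\prod_{k\in\Z,\,k\ne n}\Big(1-\frac{\omega-\lambda_n}{\lambda_k-\lambda_n}\Big),\quad n\ge1 .$$
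Comparison with the product for $\sinh$ gives $|E_n(\omega)|\le Ce^{C\sqrt{|\omega-\lambda_n|}}$ on $\C$, uniformly in $n$. Define $h_n$ by
$$\hat h_n(\omega)=E_n(\omega)\,\hat\beta(\tau(\omega-\lambda_n)).$$
This function decays rapidly on the real line, and $E_n$ has exponential type zero. By the Paley--Wiener theorem $h_n$ is smooth and supported in $[0,\tau]$. Properties i) and ii) hold by construction.

Fourier inversion gives $\sup_t|h|_\xi\le\int|\hat h(\omega)|e^{\xi\sqrt{|\omega|}}d\omega$. Hence, for $\xi\le\sigma$,
$$\sup_t|h_n|_\xi\le Ce^{\xi\sqrt{\lambda_n}}\int e^{(C+\sigma)\sqrt{|\omega|}-c|\tau\omega|^{2/3}}d\omega\le e^{C'/\tau^2}e^{\xi n}.$$
The same integral bounds $\sup_t|\beta_\tau|_\sigma$. $\Box$

\end{document}
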